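# On minimizing a quadratic function with linear terms on the Stiefel manifold O(3,2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every real symmetric 3×3 matrix $D$ we compute the convex hull of the pairs $(R,RDR^T)$, $R\in \mathsf{SO}(3)$. After normalizing $D$, it is described by a trace equation and three 4×4 linear matrix inequalities, one real and two Hermitian. Hence every Procrustes problem on 3×2 Stiefel matrices, with arbitrary left and right weights, is equivalent to a small semi-definite program. In contrast, we show that the relaxation of Dodig, Stošić and Xavier for the Procrustes problem has a gap on an open set of data. We also show that the hull can lose every semi-definite representation when two matrices $D$ are allowed.

*MSC:* 90C22, 90C20, 52A20, 14P05

*Keywords:* Procrustes problem, semi-definite programming, convex hull, Stiefel matrix

## 1. Introduction

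By a weighted Procrustes problem we mean the following. Given real matrices $A$, $W$, $B$ of compatible sizes, solve

$$\min_{Q\in \mathsf O(3,2)}\ \|AQW-B\|^2, \tag{1}$$

where $\mathsf O(3,2)=\{Q\in\mathbb R^{3\times2}:Q^TQ=I_2\}$ and the norm is the Frobenius norm.

Appending the cross product of the columns of $Q$ identifies $\mathsf O(3,2)$ with $\mathsf{SO}(3)$. So (1) is, up to an additive constant, a special case of our main problem, with $G=A^TA$ and $D=\operatorname{diag}(WW^T,0)$.

**Problem 1.** Given symmetric $G,D\in\mathbb R^{3\times3}$ and any $L\in\mathbb R^{3\times 3}$, solve

$$\min_{R\in\mathsf{SO}(3)}\ \operatorname{Tr}(GRDR^T)+\operatorname{Tr}(L^TR).$$

Dodig, Stošić and Xavier [4] studied the convex hull of

$$S=\{qq^T:q=\operatorname{vec}Q,\ Q\in\mathsf O(3,2)\}.$$

They proved that it lies in a set $\Sigma$ given by linear matrix inequalities (LMIs), and conjectured equality. Zhou, Chen and Xia [9] recently proved the conjecture. This settles cost functions that are homogeneous quadratic in $Q$.

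The cost in (1) has a linear term. For $W=I_2$, a relaxation built on $\Sigma$ was proposed in [4, Section 4], and it was exact in 99.9% of the random instances tested there. For general Stiefel manifolds, Tang, Khoo, Lai and Lim [8] proved that the standard relaxation is exact when the linear term dominates the quadratic one. On the other hand, Brynte et al. [2] showed that the usual sum-of-squares relaxation can fail for quadratic functions on $\mathsf{SO}(3)$. We know of no earlier semi-definite program (SDP) proved exact for all instances of (1), even with $W=I_2$.

In this paper we give such a program for all instances of Problem 1. Section 2 states our main result, an LMI description of the relevant convex hull, and Section 3 proves it. Section 4 derives the SDP and shows that the relaxation of [4] fails on an open set.

Our theorem allows all linear terms but restricts the quadratic part, so it does not contain the theorem of [9]. Section 5 shows that some restriction is unavoidable: the convex hull that records all linear and all quadratic terms has no semi-definite representation.

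## 2. Computing the convex hull

We write $\operatorname{co}$ for the convex hull, and $H\succcurlyeq0$ if the Hermitian matrix $H$ is positive semi-definite. For $a\in\mathbb R^3$, let $[a]$ be the matrix of $x\mapsto a\times x$. Thus $[a\times b]=ba^T-ab^T$.

We may multiply $R$ on the right by a fixed rotation, scale $D$, and add a multiple of $I_3$ to $D$. So it suffices to treat

$$D_s=\operatorname{diag}(1,s^2,0),\qquad 0\le s\le1 .$$

Put $t=\sqrt{1-s^2}$ and

$$S_s=\{(R,RD_sR^T):R\in\mathsf{SO}(3)\}.$$

We look for conditions satisfied by every $(M,Y)\in\operatorname{co}(S_s)$. Denote the columns of $M$ by $m_j$ and its entries by $m_{ij}$, and likewise for $R$.

First, $M\in\operatorname{co}(\mathsf{SO}(3))$. By [5, 6], this is equivalent to

$$\begin{bmatrix}
1+m_{11}+m_{22}+m_{33}&m_{32}-m_{23}&m_{13}-m_{31}&m_{21}-m_{12}\\
m_{32}-m_{23}&1+m_{11}-m_{22}-m_{33}&m_{12}+m_{21}&m_{13}+m_{31}\\
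m_{13}-m_{31}&m_{12}+m_{21}&1-m_{11}+m_{22}-m_{33}&m_{23}+m_{32}\\
m_{21}-m_{12}&m_{13}+m_{31}&m_{23}+m_{32}&1-m_{11}-m_{22}+m_{33}
\end{bmatrix}\succcurlyeq0. \tag{2}$$

Next, for a rotation $R$ consider the complex vectors

$$p=r_1+is\,r_2,\qquad p'=t\,r_2+i\,r_3 .$$

Since $r_1\times r_2=r_3$ and $r_2\times r_3=r_1$, we have

$$pp^*=RD_sR^T+is[r_3],\qquad p'p'^*=I_3-RD_sR^T+it[r_1]. \tag{3}$$

The right-hand sides are affine in $(R,RD_sR^T)$. Therefore every $(M,Y)\in\operatorname{co}(S_s)$ satisfies

$$\begin{bmatrix}1&(m_1+is\,m_2)^*\\ m_1+is\,m_2&Y+is[m_3]\end{bmatrix}\succcurlyeq0, \tag{4}$$

$$\begin{bmatrix}1&(t\,m_2+i\,m_3)^*\\ t\,m_2+i\,m_3&I_3-Y+it[m_1]\end{bmatrix}\succcurlyeq0. \tag{5}$$

For $s=1$, condition (5) says $Y+m_3m_3^T\preccurlyeq I_3$. This is the constraint discovered in [4].

Let $\Sigma_s$ be the set of pairs $(M,Y)$ of real 3×3 matrices, with $Y$ symmetric and $\operatorname{Tr}Y=1+s^2$, that satisfy (2), (4) and (5). We have shown that $\operatorname{co}(S_s)\subset\Sigma_s$. Our main result is that nothing further is needed.

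**Theorem 2.** *For every $s\in[0,1]$,*

$$\operatorname{co}(S_s)=\Sigma_s .$$

## 3. Proof of the theorem

The set $\Sigma_s$ is compact, since $M\in\operatorname{co}(\mathsf{SO}(3))$ and $0\preccurlyeq Y\preccurlyeq I_3$. The point $(0,\frac{1+s^2}{3}I_3)$ satisfies all three LMIs strictly. So $\Sigma_s$ has dimension 14 and is the closure of its strictly feasible points.

As in [9], we use a kernel vector of a singular LMI to pass to a smaller set of frames. Here that set is a curve of genus one. The role of 2-torsion divisor classes in moment problems on such curves is known from Baldi, Blekherman and Sinn [1]. We prove the statement we need directly, in Lemma 6.

Until Section 3.5 we assume $0<s<1$.

### 3.1. Functionals and spinor coordinates

Let $U_1$ be the real span of $1$ and the entries of $R$, viewed as functions on $\mathsf{SO}(3)$. Let $U$ be spanned by $U_1$ and the entries of $RD_sR^T$. Under left translations, the constants, the entries of $R$ and the traceless part of $RD_sR^T$ lie in different isotypic components. Hence $\dim U_1=10$ and $\dim U=15$.

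We may therefore identify the pairs $(M,Y)$ with $\operatorname{Tr}Y=1+s^2$ with the linear functionals $\ell$ on $U$ such that $\ell(1)=1$. The points of $S_s$ become evaluations. Put

$$P=\operatorname{span}_{\mathbb C}\{1,p_1,p_2,p_3\},\qquad P'=\operatorname{span}_{\mathbb C}\{1,p'_1,p'_2,p'_3\}.$$

Condition (2) says that $\ell(f)\ge0$ for all nonnegative $f\in U_1$. Conditions (4) and (5) say that $\ell(|\varphi|^2)\geq0$ for all $\varphi\in P$ and all $\varphi\in P'$, respectively.

Let $x_0,\dots,x_3$ be real coordinates, and put

$$z=(x_0+ix_1,\ x_2+ix_3),\qquad \tilde z=(\bar z_2,-\bar z_1),\qquad N=z_1\bar z_1+z_2\bar z_2 .$$

For polynomials and rational functions in $x$, a bar means conjugation of the coefficients. Define the bilinear map

$$\sigma(a,b)=\big(a_1b_1-a_2b_2,\ i(a_1b_1+a_2b_2),\ -a_1b_2-a_2b_1\big),$$

and set $w=\sigma(z,z)/N$ and $n=\sigma(z,\tilde z)/N$. The map $x\mapsto[\operatorname{Re}w\ \ \operatorname{Im}w\ \ n]$ is the classical spinor identification of $\mathbb{RP}^3$ with $\mathsf{SO}(3)$. Composing it with a fixed rotation, we parametrize $R$ by

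$$r_1=s\operatorname{Re}w+tn,\qquad r_2=\operatorname{Im}w,\qquad r_3=-t\operatorname{Re}w+sn .$$

Then $U_1$ is the space of real quadratic forms in $x$ divided by $N$.

Put $y=sz+t\tilde z$, so that $\tilde y=(\bar y_2,-\bar y_1)=-tz+s\tilde z$. Direct substitution gives

$$Np=\sigma(z,y),\quad Np'=i\sigma(z,\tilde y),\quad \det(z,y)=-tN,\quad\det(z,\tilde y)=-sN .$$

Consequently

$$P=\operatorname{span}_{\mathbb C}\{z_jy_k/N\},\qquad P'=\operatorname{span}_{\mathbb C}\{z_j\bar y_k/N\}. \tag{6}$$

Exchanging $y$ and $\tilde y$ exchanges $P$ and $P'$. The arguments of Sections 3.2 and 3.3 are written for $P$, and they apply equally to $P'$ after this exchange.

### 3.2. Singular points of the LMIs

For $0\ne\varphi\in P$ let

$$J_\varphi=\{\varphi\bar\psi+\psi\bar\varphi:\psi\in P\}\subset U .$$

If $\ell\in\Sigma_s$ and $\ell(|\varphi|^2)=0$, then $\ell$ vanishes on $J_\varphi$, by the Cauchy–Schwarz inequality.

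**Lemma 3.** *Let $\varphi=\alpha_0+\alpha^Tp\neq0$. Then $\dim J_\varphi=7$. If $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ are linearly independent, then $U=U_1+J_\varphi$.*

*Proof.* By (3) and $s\neq0$, the 16-dimensional space of Hermitian forms in $(1,p)$ maps onto $U$. The kernel is therefore spanned by the relation $p^*p-(1+s^2)$, which has rank 4. The forms $\varphi\bar\psi+\psi\bar\varphi$ make up a 7-dimensional space and have rank at most 2. So this space maps injectively.

Modulo $U_1$, the space $J_\varphi$ contains the entries of $RD_sR^T\operatorname{Re}\alpha$ and of $RD_sR^T\operatorname{Im}\alpha$. A symmetric 3×3 matrix is determined by its trace and its action on two independent vectors. This proves the second claim. □

Write $\varphi=\Phi/N$, with $\Phi$ a quadratic form, and put

$$\Gamma=\{\Phi=\bar\Phi=0\}\subset\mathbb{CP}^3 .$$

Call $\varphi$ *regular* if $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ are independent and the binary quartic $\det(a\Phi+b\bar\Phi)$ has four distinct roots. The second condition is the classical criterion for $\Gamma$ to be a smooth intersection of two quadrics. In that case $\Gamma$ is an irreducible curve of degree 4 and genus one, defined over $\mathbb R$. Its plane sections form a complete linear system, and the only quadrics containing it are the $a\Phi+b\bar\Phi$.

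**Lemma 4.** *The set of $\ell\in\Sigma_s$ with $\ell(|\varphi|^2)=0$ for some non-regular $\varphi\neq0$ has dimension at most 12.*

*Proof.* Each condition of regularity is the non-vanishing of a real polynomial in the coefficients of $\varphi$. The first condition can clearly be met.

For the second, take $\Phi=z_1y_1+\mu z_2y_2$ with $\mu$ real. Then $a\Phi+\bar\Phi$ is the sum of a form in $(z_1,\bar z_2)$ and a form in $(\bar z_1,z_2)$, with discriminants

$$t^2(a-\mu)^2-4a\mu s^2\quad\text{and}\quad t^2(1-a\mu)^2-4a\mu s^2 .$$

The roots are $a=\mu\xi^{\pm1}$ and $a=\mu^{-1}\xi^{\pm1}$, where $\xi=(1+s)/(1-s)$. They are distinct for large $\mu$.

So the non-regular $\varphi$, up to complex scaling, form a semi-algebraic set of real dimension at most 5. For each of them, Lemma 3 shows that the equations $\ell(J_\varphi)=0$ and $\ell(1)=1$ define a set of dimension at most $15-7-1=7$. □

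### 3.3. The regular case

Fix a regular $\varphi$. For a divisor $F$ on $\Gamma$, let $\mathcal L(F)$ be the space of rational functions $f$ with $\operatorname{div}f+F\ge0$, together with $0$. By Riemann–Roch, it has dimension $\deg F$ when $\deg F>0$. If $F$ is real, then $\mathcal L(F)$ has a basis of real functions.

**Lemma 5.** *The form $N$ cuts out on $\Gamma$ a divisor $E$ of degree 8 without real points. There are real divisors $F_1,F_2$ of degree 4, and real rational functions $\kappa_1,\kappa_2$ that are nonnegative on $\Gamma(\mathbb R)$, such that:*

*(a) $\operatorname{div}\kappa_j=2F_j-E$;*

*(b) $F_1$ and $F_2$ are not linearly equivalent;*

*(c) for real $h\in\mathcal L(F_1)$, the function $\kappa_1h^2$ is the restriction of a nonnegative element of $U_1$;*

*(d) for real $h\in\mathcal L(F_2)$, the function $\kappa_2h^2$ is the restriction of $|\psi|^2$ for some $\psi\in P'$.*

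*Proof.* By (6), $\Phi=z^TKy$ for a 2×2 matrix $K$. This matrix is invertible, because $\Gamma$ is irreducible and lies in no plane.

Consider the four lines

$$\{z=0\},\quad\{y=0\},\quad\{\bar z=0\},\quad\{\bar y=0\}$$

in $\mathbb{CP}^3$. They lie on $N=0$, and they are pairwise disjoint because $st\ne0$. The first two lie on $\Phi=0$ and the last two on $\bar\Phi=0$. None lies on $\Gamma$. So they meet $\Gamma$ in divisors of degree 2, which we denote by $Z$, $V$, $\bar Z$, $\bar V$.

For the same reason, no nonzero form $a\Phi+b\bar\Phi$ vanishes on both $\{z=0\}$ and $\{\bar z=0\}$. Thus the four forms $z_j\bar z_k$ stay linearly independent on $\Gamma$. In particular, $N$ does not vanish identically on $\Gamma$. Comparing degrees gives

$$E=Z+\bar Z+V+\bar V .$$

This divisor has no real points, since $N$ is positive definite.

Let $F_1$ be the plane section $x_0=0$, and let $\kappa_1=x_0^2/N$. The elements of $\mathcal L(F_1)$ are the linear forms divided by $x_0$. This gives (c), and (a) for $j=1$.

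Let $F_2=V+\bar V$. If $F_2$ were equivalent to $F_1$, it would be a plane section. That plane would contain the disjoint lines $\{y=0\}$ and $\{\bar y=0\}$, which is impossible. This proves (b).

The four independent functions $z_j\bar z_k/N$ lie in $\mathcal L(F_2)$, so they span it. On $\Gamma$ we have $\bar z^T\bar K\bar y=0$, and hence

$$\bar y=\lambda\begin{bmatrix}0&1\\-1&0\end{bmatrix}\bar K^T\bar z$$

for a rational function $\lambda$. Comparing the common zeros of the two components gives $\operatorname{div}\lambda=\bar V-\bar Z$. By (6), the restriction of $P'$ to $\Gamma$ is $\lambda\,\mathcal L(F_2)$. Therefore $\kappa_2=\lambda\bar\lambda$ satisfies (d), and its divisor is

$$V+\bar V-Z-\bar Z=2F_2-E .$$

This gives (a) for $j=2$. □

**Lemma 6.** *Let $\ell$ be a real linear functional on $\mathcal L(E)$ such that $\ell(\kappa_jh^2)\ge0$ for all real $h\in\mathcal L(F_j)$, $j=1,2$. Then $\ell$ is a nonnegative combination of evaluations at real points of $\Gamma$.*

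*Proof.* These functionals form a closed convex cone in an 8-dimensional space. The quadrics divided by $N$ restrict to a space of dimension $10-2=8$, so the functions $\kappa_1h^2$ span $\mathcal L(E)$. Hence the cone is pointed, and we may assume that $\ell$ spans an extreme ray.

Then $\ell$ is not an interior point, so one of the two quadratic forms $h\mapsto\ell(\kappa_jh^2)$ is singular. The rest of the argument is symmetric in the two indices. Suppose that the first form has a real kernel vector $h\ne0$.

The divisor $T=\operatorname{div}h+F_1$ is real and effective, of degree 4. The functional $\ell$ vanishes on

$$\kappa_1h\,\mathcal L(F_1)=\mathcal L(E-T).$$

Let $\mathcal A$ be the 4-dimensional real algebra of functions on the finite scheme $T$. Choose a real rational function $e$ such that $\operatorname{div}e+F_2$ is disjoint from $T$. By Lemma 5(a), the divisor $\operatorname{div}(\kappa_2e^2)+E$ is also disjoint from $T$. On real functions we thus have two maps

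$$\mathcal L(E)\to\mathcal A,\quad f\mapsto \frac f{\kappa_2e^2}\Big|_T,\qquad\qquad \mathcal L(F_2)\to\mathcal A,\quad g\mapsto \frac ge\Big|_T .$$

The first map has kernel $\mathcal L(E-T)$, so it is onto, and $\ell$ descends to a functional $\ell_0$ on $\mathcal A$. The second has kernel $\mathcal L(F_2-T)$, which is zero by Lemma 5(b). So it is bijective. It follows that $\ell_0(a^2)\geq0$ for every $a\in\mathcal A$.

The kernel of the semi-definite form $(a,b)\mapsto\ell_0(ab)$ is an ideal. On the quotient, the multiplication operators commute and are self-adjoint for an inner product. The quotient algebra is therefore a product of copies of $\mathbb R$. Hence $\ell_0$ is a nonnegative combination of evaluations at real points of $T$. At these points $\kappa_2e^2$ is finite and positive, and the claim follows. □

**Proposition 7.** *If $\ell\in\Sigma_s$ and $\ell(|\varphi|^2)=0$ for a regular $\varphi$, then $\ell\in\operatorname{co}(S_s)$.*

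*Proof.* Restrict the elements of $U$ to $\Gamma$ as rational functions. The space $J_\varphi$ restricts to zero. The space $U_1$ restricts onto the real part of $\mathcal L(E)$, with kernel spanned by $\operatorname{Re}\varphi,\operatorname{Im}\varphi\in J_\varphi$. Since $U=U_1+J_\varphi$, restriction identifies $U/J_\varphi$ with the real part of $\mathcal L(E)$.

So $\ell$ descends to $\mathcal L(E)$. By (2), (5) and Lemma 5(c),(d), it satisfies the hypothesis of Lemma 6. Real points of $\Gamma$ are rotations and $\ell(1)=1$, so $\ell\in\operatorname{co}(S_s)$. □

### 3.4. Case $0<s<1$

Let $\mathcal B$ be the union of the exceptional sets of Lemma 4 for $P$ and for $P'$. Fix a nonzero traceless symmetric matrix $Y_0$. The lines with direction $(0,Y_0)$ that meet $\mathcal B$ cover a semi-algebraic set of dimension at most 13. So for a dense set of points of $\Sigma_s$, the line through the point in this direction avoids $\mathcal B$.

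Such a line meets $\Sigma_s$ in a compact segment. Condition (2) does not change along it, so at each endpoint (4) or (5) is singular. The corresponding kernel element is regular, because the line avoids $\mathcal B$. By Proposition 7, applied to $P$ or to $P'$, both endpoints lie in $\operatorname{co}(S_s)$.

Thus the compact set $\operatorname{co}(S_s)$ contains a dense subset of $\Sigma_s$, and the two sets are equal.

### 3.5. Case $s\in\{0,1\}$

Let $(M,Y)\in\Sigma_s$ be strictly feasible. For $s'\in(0,1)$ close to $s$, the point

$$\big(M,\ Y+\tfrac13(s'^2-s^2)I_3\big)$$

lies in $\Sigma_{s'}$. By Section 3.4 and Carathéodory's theorem, it is a convex combination of at most 15 points of $S_{s'}$. Let $s'\to s$ along a sequence for which the weights and the rotations converge. We obtain $(M,Y)\in\operatorname{co}(S_s)$. Taking the closure completes the proof of Theorem 2. □

## 4. Applications

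If $D$ is a scalar matrix, Problem 1 is linear. Otherwise write

$$D=V(d_0I_3+d_1D_s)V^T,\qquad V\in\mathsf{SO}(3),\quad d_1>0 .$$

**Corollary 8.** *The optimal value of Problem 1 is*

$$d_0\operatorname{Tr}G+\min_{(M,Y)\in\Sigma_s}\big\{d_1\operatorname{Tr}(GY)+\operatorname{Tr}((LV)^TM)\big\}. \tag{7}$$

*For each extreme point $(M,Y)$ of the optimal set of (7), the matrix $MV^T$ is an optimal rotation. For fixed $G,D$ and almost every $L$, the optimal set is a single point.*

*Proof.* Change the variable to $RV$ and apply Theorem 2. The optimal set is a face of $\operatorname{co}(S_s)$, so its extreme points lie in $S_s$. The optimal value is concave in $L$, hence differentiable almost everywhere. Every optimal rotation is a supergradient, so it is unique at each point of differentiability. □

This covers (1) for all $A$, $W$, $B$. The same cost over the full orthogonal group $\mathsf O(3)$ is minimized by solving (7) twice, with $L$ and with $-L$.

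For $W=I_2$, the relaxation in [4, Section 4] of $\min\{\|AQ\|^2-2\operatorname{Tr}(B^TAQ)\}$ is

$$\min_{X\in\Sigma}\ \operatorname{Tr}\big((I_2\otimes A^TA)X\big)-\sqrt{c^TXc},\qquad c=2\operatorname{vec}(A^TB). \tag{8}$$

Its cost is not linear in $X$. It can therefore have a gap even though $\Sigma=\operatorname{co}(S)$.

**Example 9.** For a unit vector $v\in\mathbb R^3$ put

$$g(v)=125-100v_1^2-25v_2^2+100v_3,$$

$$h(v)=\tfrac1{12}g(v)+\tfrac5{18}(5v_3-3)^2+(3v_1+3v_2-4v_3)^2 .$$

The linear terms of $h$ cancel. If $v$ is the cross product of the columns of $Q$, then $\|AQ\|^2=\|A\|^2-\|Av\|^2$. So we can choose an invertible $A\in\mathbb R^{3\times3}$ with $\|AQ\|^2=h(v)+\gamma$ for a constant $\gamma$. Choose $B$ such that

$$\operatorname{Tr}(B^TAQ)=10Q_{11}+5Q_{22}.$$

The maximum of this linear function over the frames with given $v$ is $\sqrt{g(v)}$. The true minimum is therefore

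$$\gamma-12+\min_{\|v\|=1}\Big\{\tfrac1{12}\big(\sqrt{g(v)}-12\big)^2+\tfrac5{18}(5v_3-3)^2+(3v_1+3v_2-4v_3)^2\Big\}.$$

The last two squares vanish together only at $(\frac45,0,\frac35)$ and $(0,\frac45,\frac35)$, where $g$ equals 121 and 169. So the true minimum exceeds $\gamma-12$.

Now mix the matrices $qq^T$ of the maximizing frames at these two points, with weights $\frac{25}{48}$ and $\frac{23}{48}$. The average of $g$ is 144, so the cost in (8) is $\gamma+12-24=\gamma-12$. Hence (8) has a gap. Both optimal values are continuous in $(A,B)$, so the gap persists on an open set.

## 5. Two weights

A convex set is *semi-definite representable* if it is a linear image of a set defined by finitely many LMIs.

**Theorem 10.** *The convex hull of $\{(R,\,r_1r_1^T,\,r_2r_2^T):R\in\mathsf{SO}(3)\}$ is not semi-definite representable.*

This hull is a linear image of $\operatorname{co}\{(q,qq^T):q=\operatorname{vec}Q,\ Q\in\mathsf O(3,2)\}$, which is therefore not representable either.

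We use Scheiderer's criterion [7, Theorem 3.4], in the following form. Let $\mathcal V$ be a real affine variety and $\mathcal T$ a finite-dimensional space of polynomial functions on it that contains 1. Suppose that the closed convex hull of the evaluations of $\mathcal T$ at real points is semi-definite representable. Then there is a morphism $\mathcal X\to\mathcal V$ of real affine varieties, surjective on real points, together with a finite-dimensional space of polynomial functions on $\mathcal X$, such that every nonnegative $f\in\mathcal T$ pulls back to a sum of squares of elements of that space. The idea of rescaling near a point also comes from [7].

*Proof.* Here $\mathcal T$ consists of the functions $f_1(r_1)+f_2(r_2)+f_3(r_3)$ with $\deg f_j\le2$. Suppose that the hull is representable.

The morphism has a semi-algebraic section on real points, and this section is analytic on some nonempty open set. Since $\mathcal T$ is invariant under left translations, we may move this open set to a neighbourhood of $I_3$. Use the coordinates $R=\exp[u]$, $u=(x,y,z)\in\mathbb R^3$. We obtain a finite-dimensional space $\mathcal E$ of analytic functions on a ball about $0$, on which every nonnegative $f\in\mathcal T$ is a sum of squares from $\mathcal E$.

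*Step 1: a family of positive polynomials.* Put

$$\sigma_1=y^2+z^2,\qquad \sigma_2=x^2+z^2,\qquad\sigma_3=x^2+y^2 .$$

The lowest Taylor term of $2(1-r_{jj})$ is $\sigma_j$. The off-diagonal entries of $R$ begin with those of $[u]$. Hence $\sigma_1^2,\sigma_2^2,\sigma_3^2$, $x\sigma_2$ and all monomials of degree at most 2 are lowest terms of elements of $\mathcal T$. Let $\mathcal G$ be the span of these polynomials.

Put $\xi=1-x$ and $\tau=\xi^2+z^2=\sigma_2-2x+1$. For $k\geq2$ define

$$p_k=\tau^2+\tfrac{k^2}4\big(\tau^2-\sigma_1^2+4\xi\tau+4\xi^2\big)-3k\xi\tau+k\xi+\tfrac1k\ \in\mathcal G .$$

On the cylinder $\sigma_3=1$ we have $\xi\geq0$ and $\sigma_1=\tau+2\xi-2\xi^2$. So there

$$p_k=(\xi^2+z^2)^2+k^2\xi^2z^2+k\xi-3k\xi z^2+(2k^2-3k)\xi^3+\tfrac1k . \tag{9}$$

This is positive, by the arithmetic–geometric mean inequality. At the only real point at infinity of the cylinder, the quartic part of $p_k$ is $z^4>0$. By compactness of $\mathbb{RP}^3$, for all large $m$ the polynomial

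$$g=p_k+m(\sigma_3-1)^2\in\mathcal G$$

satisfies $g(u)\ge\eta(1+\|u\|)^4$ with some $\eta>0$.

*Step 2: $g$ is a sum of squares of polynomials.* Let $g_j$ be the homogeneous part of $g$ of degree $j$. Choose $H_j\in\mathcal T$ with $H_j=g_j+O(\|u\|^{j+1})$, taking

$$H_4=(4+k^2)(1-r_{22})^2-k^2(1-r_{11})^2+4m(1-r_{33})^2 .$$

The diagonal of (2) gives $|r_{11}-r_{22}|\le1-r_{33}$. So for large $m$ we have $H_4>0$ at every $R\neq I_3$.

Put $f_\varepsilon=\sum_{j=0}^4\varepsilon^{4-j}H_j$. Near $u=0$, uniformly in $\varepsilon>0$,

$$f_\varepsilon(u)=\varepsilon^4g(u/\varepsilon)+O\big(\|u\|(\varepsilon+\|u\|)^4\big).$$

Thus $f_\varepsilon\ge0$ on a fixed neighbourhood of $I_3$. Outside it, $H_4$ dominates when $\varepsilon$ is small. For such $\varepsilon$, then, $f_\varepsilon$ is a sum of squares from $\mathcal E$.

Choose a basis $e_j$ of $\mathcal E$ whose lowest Taylor terms $h_j$, of degrees $d_j$, are linearly independent. As $\varepsilon\to0$,

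$$\varepsilon^{-d_j}e_j(\varepsilon u)\to h_j(u),\qquad \varepsilon^{-4}f_\varepsilon(\varepsilon u)\to g(u).$$

Write $\varepsilon^{-4}f_\varepsilon(\varepsilon u)$ with a positive semi-definite Gram matrix in the rescaled basis. These matrices are bounded, as one sees by evaluating at points $u_i$ for which the square matrix $(h_j(u_i))$ is invertible. A convergent subsequence expresses $g$ as a sum of squares of polynomials, necessarily of degree at most 2.

*Step 3: contradiction.* Restrict to the cylinder by substituting

$$x=\frac{1-\nu^2}{1+\nu^2},\qquad y=\frac{2\nu}{1+\nu^2},\qquad \nu=\frac\theta{\sqrt{2k}} .$$

By Step 2, $(1+\nu^2)^4p_k$ is a sum of squares of polynomials in $(\theta,z)$ of degree at most 6. By (9), as $k\to\infty$ it converges coefficientwise to

$$z^4+\theta^4z^2+\theta^2-3\theta^2z^2 .$$

Sums of squares of bounded degree form a closed cone, so this limit is a sum of squares. But it is the dehomogenization of the form $a^4b^2+b^4c^2+c^4a^2-3a^2b^2c^2$, which is not a sum of squares by Choi and Lam [3]. □
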